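\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathop{\bf E\/}}
\renewcommand{\Pr}{\mathop{\bf Pr\/}\nolimits}
\newcommand{\Var}{\mathop{\bf Var\/}\nolimits}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\title{Estimating Arbitrary Ferromagnets in Total Variation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every ferromagnetic Ising or Potts model can be properly learned in Total Variation (TV) distance in polynomial time. No assumption is made on the graph, the size of the interactions or the mixing time. For Ising models $\tilde O(n^2/\epsilon^2)$ samples suffice, which is the minimax rate up to a logarithm. For Potts models the result holds even though approximating the likelihood is \#BIS-hard.

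The main step is a structural theorem. If every two spins of a ferromagnet with $q$ colors disagree with probability at least $p$, then its Fisher information is at least $(p/n)^{O(1)}/q$ in every direction. Hence the parameters can be recovered from $\poly(n,q,1/p)$ samples whatever the width, while $\Omega(1/p)$ samples are necessary at every model. The algorithm is contrastive divergence with a single Swendsen--Wang step. The proof rests on a positive-temperature analogue of the isolating-cut bound for the random-cluster model.
\end{abstract}

\section{Introduction}

An \emph{Ising model} with couplings $J=(J_{uv})_{u<v}$ is the distribution on $\{-1,1\}^n$ given by
\begin{equation}\label{eq:ising}
\Pr_J[x]=\frac1{Z_J}\exp\Big(\sum_{u<v}J_{uv}x_ux_v\Big).
\end{equation}
Most guarantees for learning $J$ from independent samples grow exponentially with the \emph{width} $M=\max_u\sum_v|J_{uv}|$ \cite{VMLC,KM,WSD}. For recovering the graph this growth is unavoidable in the worst case \cite{SW}.

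Estimation in TV distance has no such statistical barrier: $O(n^2/\epsilon^2)$ samples suffice for every model if exponential time is allowed \cite{DMR}. Daskalakis, Kandiros and Yao \cite{DKY} asked whether polynomial time is enough. They analyzed the Maximum Pseudo-Likelihood Estimator (MPLE) for models of bounded width, and for models of bounded operator norm that satisfy a modified log-Sobolev inequality. Both classes limit the strength of the interactions. The known results that allow arbitrary strengths require the graph to be a tree \cite{DP,BGPV}. This leads to the following question.

\begin{quote}
\emph{Can a natural class of models be learned in polynomial time with no restriction on either the graph or the strength of the interactions?}
\end{quote}

We show that \emph{ferromagnets}, the models with $J\ge0$, form such a class. We treat the general $q$-state version. For $q\ge2$ and weights $w_{uv}\geq 0$, the \emph{ferromagnetic Potts model} on $[q]^n$ is
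\begin{equation}\label{eq:potts}
\mu_w(x)\propto\exp(-\ip{w}{\chi(x)}),\qquad \chi_{uv}(x)=\mathbf 1\{x_u\ne x_v\}.
\end{equation}
The case $q=2$, $w=2J$ is \eqref{eq:ising}. Our results are of two kinds, and Table~\ref{tab} summarizes them.

\emph{(i) Learning the distribution.} Every ferromagnet can be learned in TV in polynomial time. For $q=2$ we reach the minimax rate, using the Jerrum--Sinclair algorithm \cite{JS}. For $q\ge3$ approximating the partition function is \#BIS-hard \cite{GJ}, and our estimator neither counts nor samples from a candidate model.

\emph{(ii) Learning the parameters.} If two spins almost always agree, the weight between them cannot be estimated. We prove that, up to polynomial factors, this is the only obstruction to recovering the weights of a ferromagnet.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Ferromagnets} & \textbf{Goal} & \textbf{This Work} & \textbf{Prior Work}\\ \hline
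Ising & TV error $\epsilon$ & $\tilde O(n^2/\epsilon^2)$, near-optimal & $e^{O(M)}\tilde O(n^4/\epsilon^2)$ \cite{DKY}\\ \hline
Potts & TV error $\epsilon$ & $\poly(n,q,1/\epsilon)$ & $e^{O(M)}\poly(n,q,1/\epsilon)$ \cite{KM,WSD}\\ \hline
Ising, Potts & weights within $\alpha$ & $\poly(n,q,1/p)/\alpha^2$ & $e^{O(M)}\poly(q,1/\alpha)\log n$ \cite{KM,WSD}\\ \hline
\end{tabular}
\caption{Sample complexity of efficient algorithms on general graphs. Here $M$ is the width and $p$ is the least probability that two spins disagree. In the last row the earlier bounds are better when $M$ is small.}
\label{tab}
\end{table}

\section{Results}

Let $V=[n]$ with $n\ge2$. Weight vectors are indexed by unordered pairs of distinct vertices, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the usual vector norms. The \emph{separation} of a ferromagnet is
\[
p(w)=\min_{u\ne v}\mu_w(x_u\ne x_v).
\]
We receive $l$ independent samples from an unknown model and must output a model of the same form.

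\subsection{Estimating Ferromagnets in TV}

\begin{theorem}[informal, see Theorem~\ref{thm:tv}]\label{inf:tv}
For every ferromagnetic Potts model $\mu_{w^*}$, one can find $\hat w\ge0$ with $\TV(\mu_{\hat w},\mu_{w^*})\le\epsilon$ using $\poly(n,q,1/\epsilon)$ samples and time. The bound does not depend on $w^*$.
\end{theorem}

Call an Ising model \emph{unfrustrated} if $s_us_vJ_{uv}\ge0$ for all $u,v$ and some unknown $s\in\{-1,1\}^n$. This class contains all ferromagnets, all models on trees and all antiferromagnets on bipartite graphs.

\begin{theorem}[informal, see Theorem~\ref{thm:minimax} and Proposition~\ref{prop:lower}]\label{inf:minimax}
Every unfrustrated Ising model can be learned to TV distance $\epsilon$ in polynomial time from $\tilde O(n^2/\epsilon^2)$ samples. If the model is supported on a known graph with $m$ edges, $\tilde O(m/\epsilon^2)$ samples suffice. Both bounds are optimal up to a logarithmic factor.
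\end{theorem}

Both theorems extend to external fields of any size that favor a common color, or that satisfy $s_uh_u\ge0$ in the unfrustrated case. Append to each sample a new vertex carrying the favored color, and then permute the colors uniformly at random. This gives a sample from a zero-field model on $n+1$ vertices, in which the fields have become at most $n$ new edges. By color symmetry, conditioning on the new vertex preserves TV distances.

\subsection{Estimating the Weights of a Ferromagnet}

The Fisher information of $\mu_w$ in direction $Q$ is the variance of $\ip{Q}{\chi(X)}$. The following bound on it is our main structural result.

\begin{theorem}[proved in Section~\ref{sec:fisher}]\label{thm:fisher}
If $w\ge0$ and $p(w)\ge p>0$, then for every real vector $Q$,
\[
\Var_{X\sim\mu_w}\ip{Q}{\chi(X)}\ \ge\ \frac{p^{16}}{16\,q\,n^{38}}\,\|Q\|_1^2 .
\]
\end{theorem}

The signs of the couplings matter here. On a triangle with all $J_{uv}=-\beta$, each pair agrees with probability tending to $1/3$, but the Fisher information about $\beta$ decays exponentially in $\beta$.

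\begin{theorem}[informal, see Theorem~\ref{thm:cd} and Proposition~\ref{prop:p}]\label{inf:cd}
If $p(w^*)\ge p$, contrastive divergence with one Swendsen--Wang step per sample finds $\hat w$ with $\|\hat w-w^*\|_1\le\alpha$ from $\poly(n,q,1/p)/\alpha^2$ samples. Conversely, at every ferromagnet $w^*$, detecting a unit change in the weights takes $\Omega(1/p(w^*))$ samples.
\end{theorem}

Thresholding $\hat w$ at $\alpha$ recovers the graph if all nonzero weights exceed $2\alpha$. A model of width $M$ has separation at least $e^{-O(M)}$, but the converse fails. For example, two stars with unit weights whose centers are joined by an edge have width $\Theta(n)$ and constant separation.

\section{Related Work}

\noindent\textbf{Learning from samples.} Efficient structure learning on general bounded-degree graphs goes back to Bresler \cite{Bre}. Beyond bounded width, TV guarantees are known for trees \cite{DP,BGPV}, for spin glasses \cite{GM,CK}, and under spectral or mixing conditions \cite{AJKPV,KLV,DKY}. The algorithm of \cite{BKM} exploits ferromagnetism to handle latent variables, with exponential dependence on the width. Risteski and Vuong \cite{RV} exhibit a computational phase transition for the different task of learning a sampler.

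\medskip\noindent\textbf{Likelihood and counting.} Approximate counting makes maximum likelihood tractable \cite{SV}, and the likelihood of ferromagnets is studied in \cite{LUZ}. Theorem~\ref{inf:minimax} combines this principle with the classical likelihood-ratio method \cite{WS}. What we add there is the treatment of unbounded weights and unknown signs. This route is not available for $q\ge3$, since no polynomial-time approximation is known for \#BIS. See \cite{LY} for a recent subexponential one.

\medskip\noindent\textbf{Contrastive divergence.} The method is due to Hinton \cite{Hin}. The analyses in \cite{JWJW,GHG} assume that the Markov chain contracts, and run it long enough to approximate the likelihood gradient. The Swendsen--Wang chain can mix very slowly for $q\ge3$ \cite{GoJ}, and we make no use of mixing. The first identity in the proof of Lemma~\ref{lem:drift} is a form of the fluctuation relation \cite{Cro}.

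\medskip\noindent\textbf{Correlation inequalities.} Our basic tool is the conditional correlation inequality of van den Berg, H\"aggstr\"om and Kahn \cite{BHK}. Lemma~\ref{lem:harmonic} follows a lemma of Kozma and Nitzan \cite{KN} for percolation. Theorem~\ref{thm:isolation} is modeled on a consequence of Gomory--Hu trees \cite{GH}: if every two of $k$ terminals are separated by a cut of weight at most $\tau$, then the cuts isolating the terminals can be chosen with total weight at most $2(k-1)\tau$. To our knowledge, Theorem~\ref{thm:isolation} and its use for Fisher information are new.

\section{Technical Contributions}

The MPLE only sees the law of one spin given all the others. In the two-star example, each center is determined by its leaves up to an exponentially small error, so the pseudolikelihood is almost flat in the central coupling. To detect that coupling, one must recolor a center together with many of its leaves. We therefore work with the random-cluster representation, in which whole clusters receive independent colors.

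\subsection{From Clusters to Vertices}

Recoloring shows that the Fisher information in direction $Q$ controls the total $Q$-weight between any two clusters. The task is to recover the entries of $Q$ from these random sums. Consider the simpler problem of recovering a vector $a\in\R^V$ from its sums over clusters. If $u$ is a singleton with noticeable probability, we obtain $a_u$. If the cluster of $u$ noticeably often contains no other unresolved vertex, we obtain $a_u$ by subtraction.

Two facts make this peeling lose only a polynomial factor. First, in \emph{any} set of vertices, half are disconnected from the rest of the set with probability $(p/n)^{O(1)}$, so logarithmically many rounds suffice. Second, the error at most doubles in each round. Applying the linear statement twice handles quadratic forms.

\subsection{Learning without a Sampler}

Apply one Swendsen--Wang step with candidate weights $w$ to a true sample $X$, obtaining $Y$. The expected update $\chi(Y)-\chi(X)$, paired with $w^*-w$, equals the relative entropy between the step and its time reversal. So the update never points away from $w^*$ on average. We bound this relative entropy below by the Fisher information at $w^*$, for all $w$. The reason this works is that a constant configuration is a possible recoloring of every cluster partition, so all configurations are compared with a common reference. To learn in TV, we first merge the spins that almost always agree, which leaves a ferromagnet of separation $\Omega(\epsilon/n)$.

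\section{Preliminaries}

The \emph{random-cluster measure} $\phi=\phi_w$ is the law of a set $\omega$ of \emph{open} edges, chosen among the pairs with $w_e>0$ according to
\[
\phi(\omega)\propto q^{k(\omega)}\prod_{e\in\omega}(e^{w_e}-1).
\]
Here $k(\omega)$ is the number of connected components, or \emph{clusters}, of $(V,\omega)$. We write $C_u$ for the cluster of $u$, and $A\ncon B$ if no cluster meets both $A$ and $B$. We use the following standard facts \cite[Chapters 1--3]{Gri}.

\begin{enumerate}
\item[(F1)] Given $x\in[q]^V$, open each pair $uv$ with $x_u=x_v$ independently with probability $1-e^{-w_{uv}}$, and then give the clusters independent uniform colors. This is one \emph{Swendsen--Wang step}, and it is reversible with respect to $\mu_w$. If $x\sim\mu_w$, the open edges have law $\phi_w$, and given them $x$ is a uniform coloring of the clusters. In particular, $\mu_w(x_u\ne x_v)=(1-1/q)\,\phi(u\ncon v)$.
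\item[(F2)] The probability that an edge is open, given the states of any set of other edges, is increasing in those states. Decreasing events are positively correlated (the FKG inequality).
\item[(F3)] An edge $e$ is closed with probability at most $qe^{-w_e}/(1+(q-1)e^{-w_e})\le qe^{-w_e}$.
\item[(F4)] Let $K\subseteq V$. Condition on the states of the edges meeting $K$, with all edges between $K$ and $V\setminus K$ closed. The remaining edges then follow the random-cluster measure on $V\setminus K$, which is stochastically dominated by $\phi$.
\end{enumerate}

Let $\cC_A$ be the set of open edges in the clusters that meet $A$. We need the next inequality for sets of vertices, so we include its proof, which is that of \cite{BHK}.

\begin{lemma}[\cite{BHK}]\label{lem:bhk}
Let $A,B$ be disjoint nonempty vertex sets, and let $F,G$ be increasing functions of edge sets. Under $\phi(\cdot\mid A\ncon B)$, the covariance of $F(\cC_A)$ and $G(\cC_B)$ is at most $0$.
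\end{lemma}
\begin{proof}
Run the Gibbs sampler for the conditional law of $(\cC_A,\cC_B)$, started from $(\emptyset,\emptyset)$. Each round resamples $\cC_B$ given $\cC_A$, and then $\cC_A$ given $\cC_B$. From any state, a round leads to $(\emptyset,\emptyset)$ with positive probability, so the chain converges to the conditional law.

Let $K$ consist of $A$ and the endpoints of $\cC_A$. By (F4), we may resample $\cC_B$ by reading it off a configuration $\omega'$ drawn from $\phi$ conditioned on all edges meeting $K$ being closed. Generate $\omega'$ one edge at a time in a fixed order. Open an edge if a fresh uniform variable on $[0,1]$ exceeds its conditional probability of being closed. By (F2), $\omega'$ is increasing in the uniform variables and decreasing in $K$. Resample $\cC_A$ in the same way.

By induction on the rounds, $\cC_A$ is increasing in the variables used for $A$ and decreasing in those used for $B$. The reverse holds for $\cC_B$. Harris's inequality for independent variables gives nonpositive covariance after every round, and hence in the limit.
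\end{proof}

\section{Lower Bounding the Fisher Information}\label{sec:fisher}

\subsection{Isolating Terminals}

We start with two consequences of Lemma~\ref{lem:bhk}.

\begin{lemma}\label{lem:split}
For disjoint sets $A,B,R$ with $A,B$ nonempty,
\[
\phi(A\ncon B\cup R)\,\phi(B\ncon A\cup R)\ \ge\ \phi(A\ncon B)^2\,\phi(A\cup B\ncon R).
\]
\end{lemma}
\begin{proof}
Let $\mathcal E=\{A\ncon B\}$. The event $A\ncon R$ is decreasing in $\cC_A$, and $B\ncon R$ is decreasing in $\cC_B$. Lemma~\ref{lem:bhk} and then the FKG inequality give
\[
\phi(A\ncon R\mid\mathcal E)\,\phi(B\ncon R\mid\mathcal E)\ge\phi(A\cup B\ncon R\mid\mathcal E)\ge\phi(A\cup B\ncon R).
\]
Multiply by $\phi(\mathcal E)^2$.
\end{proof}

\begin{lemma}\label{lem:harmonic}
If $|U|\ge2$ and $v\notin U$, then $\sum_{u\in U}\phi(v\con u\mid u\ncon U\setminus\{u\})\le1$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the event that the vertices of $U$ lie in distinct clusters. Fix $u\in U$ and put $B=U\setminus\{u\}$. The event $v\con u$ is increasing in $\cC_{\{u\}}$. The event that the vertices of $B$ lie in distinct clusters is decreasing in $\cC_B$. By Lemma~\ref{lem:bhk} these events are positively correlated given $u\ncon B$, so
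\[
\phi(v\con u\mid u\ncon B)\le\phi(v\con u\mid\Lambda).
\]
On $\Lambda$, the events $v\con u$ for different $u\in U$ are disjoint.
\end{proof}

The FKG inequality alone isolates one of $k$ terminals with probability only $p^{k-1}$. The next theorem shows that for a typical terminal the probability is polynomial.

\begin{theorem}\label{thm:isolation}
Let $|U|=k\ge2$, and suppose that $\phi(u\ncon v)\ge p$ for all distinct $u,v\in U$. Then
\[
\prod_{u\in U}\phi(u\ncon U\setminus\{u\})\ \ge\ (p/k^2)^{2(k-1)}.
\]
\end{theorem}
\begin{proof}
For nonempty $D\subseteq U$ let $s(D)=\phi(D\ncon U\setminus D)$, so that $s(U)=1$. We show by induction on $d=|D|$ that
\begin{equation}\label{eq:induction}
\prod_{u\in D}s(\{u\})\ \ge\ s(D)\left(\frac{(p/k)^{d-1}}{d!}\right)^2 .
\end{equation}
This is an equality for $d=1$. Let $d\ge2$, and pick distinct $u,v\in D$. If $u\ncon v$, then $A=C_u\cap D$ is a nonempty proper subset of $D$ with $A\ncon D\setminus A$. Summing over all nonempty proper subsets $A$ of $D$, we therefore have
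\[
\sum_A\phi(A\ncon D\setminus A)\ge p,\qquad\text{while}\qquad\sum_A\binom d{|A|}^{-1}=d-1\le k .
\]
So there is a partition $D=A\sqcup B$, with sizes $a,b\ge1$, such that
\[
\phi(A\ncon B)\ge\frac pk\cdot\frac{a!\,b!}{d!}.
\]
Lemma~\ref{lem:split} with $R=U\setminus D$ gives $s(A)s(B)\ge\phi(A\ncon B)^2s(D)$. By the induction hypothesis for $A$ and $B$,
\[
\prod_{u\in D}s(\{u\})\ge s(A)s(B)\left(\frac{(p/k)^{d-2}}{a!\,b!}\right)^2\ge s(D)\left(\frac{(p/k)^{d-1}}{d!}\right)^2 .
\]
This proves \eqref{eq:induction}. Take $D=U$ and use $k!\le k^{k-1}$.
\end{proof}

\subsection{Linear Forms}

Write $a(C)=\sum_{u\in C}a_u$, and set $\Gamma=2n^9/p^4$.

\begin{lemma}\label{lem:linear}
Consider a random-cluster measure on a set $V'$ of at most $n$ vertices, in which every two vertices are disconnected with probability at least $p$. Fix a root $r\in V'$. For every $a\in\R^{V'\setminus\{r\}}$,
\[
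\|a\|_1\le\Gamma\Delta,\qquad\text{where}\quad\Delta=\E\sum_{\text{clusters }C\not\ni r}|a(C)| .
\]
\end{lemma}
\begin{proof}
Let $\sigma=(p/n^2)^4$ and $U_0=V'$. As long as $U_j\ne\{r\}$, define
\[
W_j=\{u\in U_j\setminus\{r\}:\ \phi(u\ncon U_j\setminus\{u\})\ge\sigma\},\qquad U_{j+1}=U_j\setminus W_j .
\]
Let $k_j=|U_j|-1$. By Theorem~\ref{thm:isolation},
\[
\sigma^{k_{j+1}}\ \ge\ \prod_{u\in U_j}\phi(u\ncon U_j\setminus\{u\})\ \ge\ \sigma^{k_j/2}.
\]
Hence $k_{j+1}\le k_j/2$, and $U_L=\{r\}$ for some $L$ with $2^L\le2n$.

Fix $j<L$. For $u\in W_j$ let $I_u=\{u\ncon U_j\setminus\{u\}\}$. On $I_u$ the cluster $C_u$ meets $U_j$ only in $u$, so
\begin{equation}\label{eq:triangular}
\E[a(C_u)\mid I_u]=a_u+\sum_{v\notin U_j}a_v\,\phi(v\con u\mid I_u).
\end{equation}
In any configuration, the clusters $C_u$ for which $I_u$ holds are distinct and avoid $r$. Since $\phi(I_u)\ge\sigma$, it follows that
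\[
\sum_{u\in W_j}\big|\E[a(C_u)\mid I_u]\big|\le\Delta/\sigma .
\]
Put $M_j=\sum_{v\notin U_j}|a_v|$. By \eqref{eq:triangular} and Lemma~\ref{lem:harmonic},
\[
\sum_{u\in W_j}|a_u|\le\frac\Delta\sigma+\sum_{v\notin U_j}|a_v|\sum_{u\in W_j}\phi(v\con u\mid I_u)\le\frac\Delta\sigma+M_j .
\]
Thus $M_{j+1}\le2M_j+\Delta/\sigma$. As $M_0=0$, we get $\|a\|_1=M_L\le2^L\Delta/\sigma\le\Gamma\Delta$.
\end{proof}

\subsection{Quadratic Forms}

For disjoint sets $A,B$ write $Q(A,B)=\sum_{u\in A,v\in B}Q_{uv}$. Define
\[
f_Q(x)=\ip{Q}{\chi(x)},\qquad S_Q(\omega)=\sum_{\{C,C'\}}|Q(C,C')|,
\]
where the sum is over unordered pairs of distinct clusters of $\omega$.

\begin{lemma}\label{lem:quadratic}
If $p(w)\ge p$, then $\|Q\|_1\le\Gamma^2\,\E S_Q(\omega)$, where $\omega\sim\phi_w$.
\end{lemma}
\begin{proof}
By (F1), every two vertices are disconnected with probability at least $p$. Condition on a set $A$ being a cluster. By (F4), the rest of $\omega$ follows the random-cluster measure on $V\setminus A$, where the same bound holds. Adjoin an isolated root, and apply Lemma~\ref{lem:linear} with $a_v=Q(A,\{v\})$:
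\[
\sum_{v\notin A}|Q(A,\{v\})|\le\Gamma\,\E\Big[\sum_{C\ne A}|Q(A,C)|\ \Big|\ A\text{ is a cluster}\Big].
\]
Multiplying by the probability that $A$ is a cluster and summing over $A$ gives
\begin{equation}\label{eq:half}
\E\sum_C\sum_{v\notin C}|Q(C,\{v\})|\le2\Gamma\,\E S_Q(\omega).
\end{equation}
Next fix $v$, and apply Lemma~\ref{lem:linear} to $\phi_w$ with root $v$ and $a_u=Q_{uv}$:
\[
\sum_{u\ne v}|Q_{uv}|\le\Gamma\,\E\sum_{C\not\ni v}|Q(C,\{v\})|.
\]
Sum over $v$. The left side becomes $2\|Q\|_1$, and by \eqref{eq:half} the right side is at most $2\Gamma^2\E S_Q(\omega)$.
\end{proof}

\begin{lemma}\label{lem:color}
Fix $\omega$. If $x$ is constant on its clusters, then $|f_Q(x)|\le S_Q(\omega)$. If $Y$ is a uniform coloring of its clusters, then $\Var f_Q(Y)\ge S_Q(\omega)^2/(qn^2)$.
\end{lemma}
\begin{proof}
We have $f_Q(x)=\sum_{\{C,C'\}}Q(C,C')\mathbf 1\{x_C\ne x_{C'}\}$, which gives the first claim. Under a uniform coloring these indicators are pairwise independent, with variance $(q-1)/q^2\ge1/(2q)$. There are at most $n^2/2$ of them, so the second claim follows from the Cauchy--Schwarz inequality.
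\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Couple $X\sim\mu_w$ and $\omega\sim\phi_w$ as in (F1). By Lemmas~\ref{lem:color} and~\ref{lem:quadratic},
\[
\Var f_Q(X)\ge\E\Var(f_Q(X)\mid\omega)\ge\frac{(\E S_Q(\omega))^2}{qn^2}\ge\frac{\|Q\|_1^2}{qn^2\Gamma^4}=\frac{p^{16}\|Q\|_1^2}{16qn^{38}}.\qedhere
\]
\end{proof}

\section{Learning the Weights}

\subsection{The Drift of One Swendsen--Wang Step}

\begin{lemma}\label{lem:drift}
Let $w,w^*\ge0$ and $Q=w^*-w$. Let $X\sim\mu_{w^*}$, and let $Y$ be obtained from $X$ by one Swendsen--Wang step with weights $w$. Then
\[
\E\ip{Q}{\chi(Y)-\chi(X)}\ \ge\ \frac{\E f_Q(X)^2}{qn^2(2+\|Q\|_1)} .
\]
\end{lemma}
\begin{proof}
Let $P$ be the law of $(X,Y)$, and let $W(x,y)=f_Q(y)-f_Q(x)$. The step is reversible for $\mu_w$, and $\mu_{w^*}/\mu_w\propto e^{-f_Q}$. Therefore $P(x,y)=e^{W(x,y)}P(y,x)$. Since $W$ is antisymmetric,
\[
\E W=\frac12\sum_{x,y}\big(P(x,y)-P(y,x)\big)W(x,y)=\E[W\tanh(W/2)]\ge\frac{\E W^2}{2+\|Q\|_1}.
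\]
The last inequality uses $|W|\le\|Q\|_1$ and $\tanh t\ge t/(1+t)$ for $t\ge0$.

Let $\omega$ be the set of edges opened during the step. Its law need not be a random-cluster measure. However, $X$ is constant on its clusters, and given $(X,\omega)$ the configuration $Y$ is a uniform coloring of them. The two parts of Lemma~\ref{lem:color} give
\[
\E[W^2\mid X,\omega]\ge\Var(f_Q(Y)\mid X,\omega)\ge\frac{S_Q(\omega)^2}{qn^2}\ge\frac{f_Q(X)^2}{qn^2}.\qedhere
\]
\end{proof}

\subsection{Convergence of Contrastive Divergence}

Given a lower bound $p$ on the separation, set
\[
B=\log(q/p),\qquad \mathcal W=[0,B]^{\binom V2},\qquad \kappa=\frac{p^{16}}{32\,q^2n^{42}B}.
\]
The algorithm starts from $w_1=0$. At step $t$ it takes a fresh sample $X_t$ and obtains $Y_t$ from it by one Swendsen--Wang step with weights $w_t$. It then sets
\begin{equation}\label{eq:cd}
w_{t+1}=\Pi_{\mathcal W}\Big(w_t+\frac{\chi(Y_t)-\chi(X_t)}{\kappa t}\Big),
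\end{equation}
where $\Pi_{\mathcal W}$ clips every coordinate to $[0,B]$. A step takes $O(n^2)$ arithmetic operations and coin flips.

\begin{theorem}\label{thm:cd}
If $w^*\ge0$ and $p(w^*)\ge p$, the iterates \eqref{eq:cd} satisfy
\[
\E\|w_{l+1}-w^*\|_1^2\le\frac{n^4}{4\kappa^2l}.
\]
Consequently, $O(n^4\kappa^{-2}\alpha^{-2}\log(2/\delta))$ samples suffice to find $\hat w\geq 0$ with $\|\hat w-w^*\|_1\le\alpha$ with probability $1-\delta$, in time polynomial in $n$ and the number of samples.
\end{theorem}
\begin{proof}
By (F1) and (F3), $p\le\phi_{w^*}(u\ncon v)\le qe^{-w^*_{uv}}$, so $w^*\in\mathcal W$. For $w\in\mathcal W$ we have $2+\|w^*-w\|_1\le2+n^2B/2\le2n^2B$. Put $G_t=\chi(Y_t)-\chi(X_t)$. Lemma~\ref{lem:drift} and Theorem~\ref{thm:fisher} give
\[
\E[\ip{w^*-w_t}{G_t}\mid w_t]\ge\kappa\|w^*-w_t\|_1^2\ge\kappa\|w^*-w_t\|_2^2 .
\]
Let $r_t=\E\|w_t-w^*\|_2^2$ and $A=n^2/(2\kappa^2)$. Clipping does not increase the distance to $w^*$, and $\|G_t\|_2^2\le n^2/2$. Hence
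\[
r_{t+1}\le(1-2/t)\,r_t+A/t^2 .
\]
This gives $r_2\le A$. For $t\ge2$ it gives, inductively,
\[
r_{t+1}\le\frac At\Big(\frac{t-2}{t-1}+\frac1t\Big)\le\frac At.
\]
The first claim follows from $\|\cdot\|_1^2\le(n^2/2)\|\cdot\|_2^2$.

By Markov's inequality, a run with $l\ge9n^4/(\kappa\alpha)^2$ has error at most $\alpha/3$ with probability at least $3/4$. Make $O(\log(2/\delta))$ independent runs, so that with probability $1-\delta$ more than half are this accurate. Output a run that is within $2\alpha/3$ of more than half of the runs. Its error is at most $\alpha$.
\end{proof}

A polynomial dependence on the separation is necessary at every model.

\begin{proposition}\label{prop:p}
For every $w\ge0$ there is $w'\ge0$, differing from $w$ by $1$ in one coordinate, such that any test distinguishing $\mu_w$ from $\mu_{w'}$ with probability $2/3$ needs at least $1/(3p(w))$ samples.
\end{proposition}
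\begin{proof}
Add $1$ to the weight of a pair $uv$ that attains $p(w)$. The conditional laws given $\chi_{uv}$ do not change, and the probability that $\chi_{uv}=1$ decreases. Thus $\TV(\mu_w,\mu_{w'})\le p(w)$, and the laws of $l$ samples are within $l\,p(w)$ of each other.
\end{proof}

\section{Learning Every Ferromagnet in TV}

\begin{theorem}\label{thm:tv}
There is an algorithm with the following guarantee for all $q\ge2$, $w^*\ge0$ and $\epsilon,\delta\in(0,1)$. It uses $\poly(n,q,1/\epsilon,\log(1/\delta))$ time and samples from $\mu_{w^*}$, and with probability at least $1-\delta$ it outputs $\hat w\ge0$ with $\TV(\mu_{\hat w},\mu_{w^*})\le\epsilon$.
\end{theorem}
\begin{proof}
Write $\mu=\mu_{w^*}$ and $\tau=\epsilon/(8n)$. For a partition $\cP$ of $V$, let $\mathcal M_\cP$ be the event that $x$ is constant on every block. Given $\mathcal M_\cP$, the colors of the blocks form a ferromagnetic Potts model with weights $w^*(C,C')$. We call it the quotient model.

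\emph{Merging.} Start from the partition into singletons. Using fresh samples, estimate
\[
\mu(\mathcal M_\cP\cap\{x_C\ne x_{C'}\})
\]
to within $\tau$ for all pairs of blocks $C,C'$. If some estimate is at most $2\tau$, merge that pair and repeat. There are at most $n$ rounds. By Hoeffding's inequality, $O(\tau^{-2}\log(n/\delta))$ samples per round make all estimates accurate with probability $1-\delta/3$.

In that case each merge lowers $\mu(\mathcal M_\cP)$ by at most $3\tau$, so the final partition has $\mu(\mathcal M_\cP)\ge1-3\epsilon/8$. By the stopping rule, its quotient model has separation at least $\tau$.

\emph{Learning the quotient.} If there is only one block, there is nothing to learn. Otherwise draw fresh samples and keep those in $\mathcal M_\cP$. They are independent samples from the quotient model, and each draw is kept with probability at least $5/8$. Apply Theorem~\ref{thm:cd} with $p=\tau$ and $\alpha=\epsilon/8$. Allow failure probability $\delta/3$ for that theorem and $\delta/3$ for collecting enough samples. Weights at $\ell_1$ distance $\alpha$ give probabilities within a factor $e^{2\alpha}$, so the learned quotient has TV error at most $\epsilon/4$.

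\emph{Lifting.} Choose a representative in each block, and place the learned weights between the representatives. Attach every other vertex as a leaf to its representative, with weight $\log(4qn/\epsilon)$. This defines $\hat w$. Leaves do not change the marginal law of the representatives, and each leaf disagrees with its representative with probability at most $\epsilon/(4n)$. Therefore
\[
\TV(\mu_{\hat w},\mu)\le\frac{3\epsilon}8+\frac\epsilon4+\frac\epsilon4<\epsilon.\qedhere
\]
\end{proof}

\section{The Minimax Rate for Ising Models}

For $q=2$ we can also use the following result \cite{JS,RW}. Given $J\ge0$ and $\zeta>0$, one can sample within TV distance $\zeta$ of $\Pr_J$ in time polynomial in $n$, $1/\zeta$ and the bit length of $J$.

For $e=uv$ write $x_e=x_ux_v$, and let $c_e(J)$ be its mean under $\Pr_J$. When $J\ge0$, (F1) and (F3) give
\begin{equation}\label{eq:griffiths}
c_e(J)=\phi_{2J}(u\con v)\ge\tanh J_e,\qquad \Pr_J[x_e=-1]\le e^{-2J_e}.
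\end{equation}
These bounds transfer to unfrustrated models through the change of variables $x_u\mapsto s_ux_u$.

\begin{theorem}\label{thm:minimax}
Let $G=(V,E)$ be a known graph with $m\ge1$ edges, possibly the complete graph. Let $J^*$ be unfrustrated and supported on $E$, and let $\epsilon,\delta\in(0,1)$. For an absolute constant $C$, given
\[
l=\left\lceil C\,\frac{m}{\epsilon^2}\log\frac n{\epsilon\delta}\right\rceil
\]
samples from $\Pr_{J^*}$, one can compute in time $\poly(n,l)$ an unfrustrated $\hat J$ supported on $E$ such that $\TV(\Pr_{\hat J},\Pr_{J^*})\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Fix signs $s$ with $s_us_vJ^*_{uv}\ge0$. Each of the four steps below adds at most $\delta/4$ to the failure probability.

\emph{Truncation.} Let $B=\frac12\log(8ml/\delta)$, and clip the entries of $J^*$ to $[-B,B]$. The original and clipped models coincide conditionally on $x_ux_v=s_us_v$ for all clipped edges $uv$. By \eqref{eq:griffiths}, this event fails with probability at most $me^{-2B}$ in each model. The two models are thus within $2me^{-2B}=\delta/(4l)$ in TV, and their $l$ samples can be coupled to agree with probability $1-\delta/4$. So we may assume $|J^*_e|\le B$ and aim for error $\epsilon/2$.

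\emph{Signs.} Let $\hat c_e$ be the empirical mean of $x_e$, and let $\lambda=\sqrt{2\log(8m/\delta)/l}\le1/4$. By Hoeffding's inequality we may assume that $|\hat c_e-c_e(J^*)|\le\lambda$ for all $e\in E$. Define $E'=\{e\in E:|\hat c_e|>\lambda\}$ and
\[
\mathcal R=\{J\text{ supported on }E':\ 0\le\mathrm{sign}(\hat c_e)J_e\le B\text{ for all }e\in E'\}.
\]
By \eqref{eq:griffiths}, $\mathrm{sign}(\hat c_{uv})=s_us_v$ on $E'$. Propagating these signs along a spanning forest of $E'$ gives a change of variables that makes every model in $\mathcal R$ ferromagnetic. For $e\in E\setminus E'$ we have $\tanh|J^*_e|\le2\lambda$, so $|J^*_e|\le4\lambda$.

Let $\mathcal L(J)=\log Z_J-\ip J{\hat c}$ be the average negative log-likelihood, and let $J^\circ\in\mathcal R$ be the restriction of $J^*$ to $E'$. By \eqref{eq:griffiths}, the partition function of a ferromagnet is increasing in the couplings, so $Z_{J^\circ}\le Z_{J^*}$. Hence
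\[
\mathcal L(J^\circ)-\mathcal L(J^*)\le\sum_{e\in E\setminus E'}J^*_e\hat c_e\le4m\lambda^2 .
\]

\emph{Optimization.} The function $\mathcal L$ is convex, and its gradient $c(J)-\hat c$ has entries in $[-2,2]$. At any $J\in\mathcal R$, the sampler lets us estimate these entries to within $\zeta$ with high probability. After $T$ steps of projected gradient descent on the box $\mathcal R$ with these estimates, the average iterate is optimal up to $O(Bm/\sqrt T+Bm\zeta)$. With $T$ and $1/\zeta$ polynomial in $l$, we obtain $\hat J\in\mathcal R$ such that
\[
\mathcal L(\hat J)\le\mathcal L(J^*)+4m\lambda^2+1/l .
\]

\emph{Likelihood ratios.} Take a fixed grid in $[-B,B]^E$ with $N\le(2Bml+2)^m$ points, such that every point of the cube is within $1/l$ of the grid in $\ell_1$. Rounding to the grid changes every log-probability by at most $2/l$. Let $H^2(J)=1-\sum_x\sqrt{\Pr_J[x]\Pr_{J^*}[x]}$. For fixed $J$,
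\[
\E\exp\Big(\frac l2\big(\mathcal L(J^*)-\mathcal L(J)\big)\Big)=(1-H^2(J))^l\le e^{-lH^2(J)} .
\]
By Markov's inequality and a union bound, we may assume that every grid point satisfies
\[
H^2(J)\le\tfrac12\big(\mathcal L(J)-\mathcal L(J^*)\big)+\log(4N/\delta)/l .
\]
For the grid point $\bar J$ nearest to $\hat J$, this gives
\[
H^2(\bar J)\le2m\lambda^2+\frac{2+\log(4N/\delta)}l=O\Big(\frac{m\log(ml/\delta)}l\Big).
\]
Finally $\TV(\Pr_{\hat J},\Pr_{J^*})\le\sqrt2\,H(\bar J)+2/l$, which is at most $\epsilon/2$ when $C$ is large enough.
\end{proof}

The lower-bound argument of \cite{DMR} can be carried out with nonnegative couplings.

\begin{proposition}\label{prop:lower}
There are constants $m_0,\epsilon_0>0$ such that, for every graph with $m\ge m_0$ edges and every $\epsilon\le\epsilon_0$, learning the Ising ferromagnets on that graph to TV distance $\epsilon$ with probability $2/3$ requires $\Omega(m/\epsilon^2)$ samples.
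\end{proposition}
\begin{proof}
Let $\rho=100\epsilon$. By the Gilbert--Varshamov bound, $\{0,\rho/\sqrt m\}^E$ contains $e^{\Omega(m)}$ vectors at pairwise $\ell_2$ distance at least $\rho/2$. Put $g_J(x)=\sum_eJ_ex_e$. Under the uniform measure, $\|g_J\|_{L^2}=\|J\|_2$. Hypercontractivity gives $\|g_J\|_{L^k}\le(k-1)\|J\|_2$ for $k\ge2$, and then H\"older's inequality gives $\|g_J\|_{L^1}\ge\|J\|_2/9$.

Expanding the exponential, each model in the family has density $1+g_J+R_J$ with respect to the uniform measure, where $\|R_J\|_{L^2}=O(\rho^2)$. So the pairwise TV distances are at least $\rho/36-O(\rho^2)>2\epsilon$, and each model has KL divergence $O(\rho^2)$ from the uniform measure. Fano's inequality forces $l\rho^2=\Omega(m)$.
\end{proof}

\section{Discussion of the Guarantees}

The exponents in Theorems~\ref{thm:fisher}, \ref{thm:cd} and~\ref{thm:tv} are large, and we have not optimized them. We obtain the minimax rate only for $q=2$. For $q\ge3$ the output is a weight vector, and we do not provide a sampler for it.

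Our results answer the question of \cite{DKY} for all unfrustrated models. They do not cover frustrated couplings or external fields of conflicting signs, where the correlation inequalities used here are unavailable. We also leave open whether $\tilde O(m/\epsilon^2)$ samples suffice in polynomial time when the $m$ edges of the ferromagnet are unknown and their weights are unbounded.

\end{document}
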